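\documentclass[aps,prl,twocolumn,amsmath,amssymb]{revtex4-1}
\usepackage{enumitem}
\usepackage{hyperref}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tthei}{\tau_{\mathrm{Hei}}}
\newcommand{\stmt}[2]{\par\smallskip\noindent\textbf{#1.} {\itshape #2}\par\smallskip}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\square$\par\smallskip}

\begin{document}

\title{Spectral Condensation in the Strongly Kicked Dissipative Top\\ and the Limits of Ginibre Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Prosen and Chan used the dissipative quantum kicked top as their physical example of Ginibre behaviour in the dissipative spectral form factor (DSFF), with level spacing $N^{-1/2}$ and Heisenberg time $N^{1/2}$ for $N$ eigenvalues. We prove that this description breaks down in the semiclassical limit of strong kicks. Let the spin $j$ and the kick strength $k$ diverge with $\log k=o(\log j)$, where the precession angle is not a multiple of $\pi$ and $j$ avoids the sparse sequence $2,14,84,\dots$. Then the eigenvalues condense on the \textit{circle} $|z|=1/e$, and the normalized DSFF tends to $J_0(|\tau|/e)^2$. No ergodicity is assumed. When $k$ is a large enough power of $\log j$, the inverse mean level spacing is at least of order $\sqrt N(\log N/\log\log N)^{1/4}$. A sum rule gives the same lower bound for the Heisenberg time, defined by the area of the correlation hole, provided that the levels repel, which we do not prove. For the same spins, condensation also occurs for every fixed dynamics with a weakly mixing classical limit. Lastly, at the excluded spins the DSFF plateau of the top is at least $2N-2\sqrt N$ instead of $N$, for all parameters and in every direction of complex time.
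\end{abstract}

\maketitle

\textit{Introduction.}
Grobe, Haake and Sommers proposed that the complex spectra of chaotic open systems follow Ginibre statistics~\cite{ghs}. To test this beyond neighbouring levels, Li, Prosen and Chan~\cite{lpc} introduced the DSFF,
\be
K(\tau)=\Big\langle\Big|\sum_{n=1}^N e^{i\,\mathrm{Re}(\tau^*z_n)}\Big|^2\Big\rangle ,
\ee
where $z_n$ are the eigenvalues and $\tau$ is a complex time. For the complex Ginibre ensemble (GinUE) at large $N$ they found
\be\label{eq:gin}
K(\tau)\simeq N+N^2\frac{4J_1(|\tau|)^2}{|\tau|^2}-Ne^{-|\tau|^2/4N}.
\ee
They conjectured that dissipative chaotic systems share its late-time behaviour. Their physical evidence was a quantum kicked top (QKT) with dissipation, for which numerics gave the plateau $N$ and a Heisenberg time $\tthei\propto\Delta^{-1}\propto\sqrt N$, with $\Delta$ the mean level spacing.

The DSFF has since been computed rigorously for matrices with independent entries at early times~\cite{cg} and for the elliptic ensemble~\cite{abo}. Deviations have been traced to a non-uniform density of states (DOS)~\cite{shivam} and to ensemble fluctuations~\cite{ggsv}, and Ginibre repulsion has been observed in regular systems~\cite{vyor,naves}. In this Letter we ask how far the Ginibre description extends in the very model of Ref.~\cite{lpc}. One would expect a larger spin and a stronger kick to improve it. We show that they instead make the limiting spectrum one-dimensional, and we obtain lower bounds on $\Delta^{-1}$ and, given level repulsion, on $\tthei$.

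The mechanism is the self-averaging of decay rates, found by Sj\"ostrand for damped waves~\cite{sj}. The closest earlier results are those of Nonnenmacher and Schenck~\cite{ns,schenck} on damped quantum maps of the torus. For a damping factor bounded away from zero, Schenck proved condensation on a circle if the classical map is ergodic, with width $(\log N)^{-1/2+o(1)}$ if it is Anosov. Ring-shaped spectra have also been seen numerically for tops with a non-unitary Floquet operator~\cite{jp}. We observe that the trace-preserving channel of Ref.~\cite{lpc} is a damped map on two copies of the sphere. The existing theorems do not cover it, because its damping factor vanishes on a hypersurface and the classical top is not known to be ergodic. We overcome the first difficulty with an exact determinant, and the second with a finite-time mixing estimate for the top. That estimate adapts the standard-pair method used for the standard map in Refs.~\cite{blum,bdz}. All proofs are in the Supplementary Material.

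\textit{Dissipative quantum kicked top.}
Consider a spin $j$, integer or half-integer, with $d=2j+1$ and Floquet operator
\be
U=e^{-ikJ_y^2/2j}\,e^{-i(pJ_z+k_0J_z^2/2j)} .
\ee
The kick strength $k$ is called $k_1$ in Ref.~\cite{lpc}. The Kraus operators there are proportional to $J_x\pm iJ_y$ and $\sqrt2J_z$. Normalized to preserve the trace, they give
\be
\Phi(\rho)=\DD(U\rho U^\dagger),\qquad
\DD(\rho)=\sum_{a=x,y,z}\frac{J_a\rho J_a}{j(j+1)} .
\ee
As in Ref.~\cite{lpc}, $z_1,\dots,z_N$ are the eigenvalues of $\Phi$ in the even sector of the parity $\Pi(\rho)=e^{-i\pi J_z}\rho\, e^{i\pi J_z}$, so $N=\lceil d^2/2\rceil$. Averages are over $(p,k_0)$.

The map $\DD$ is the Landau--Streater channel~\cite{ls}. It is self-adjoint in the Hilbert--Schmidt inner product, and its eigenvalues are~\cite{fk}
\be\label{eq:lam}
\lambda_\ell=1-\frac{\ell(\ell+1)}{2j(j+1)},\qquad \ell=0,\dots,2j ,
\ee
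on the $(2\ell+1)$-dimensional spaces of tensor operators of rank $\ell$. We call $j$ \textit{exceptional} if some $\lambda_\ell$ vanishes. This is the Pell equation $(2\ell+1)^2-2d^2=-1$, whose solutions give the exponentially growing sequence $j=2,14,84,492,\dots$.

\textit{Spectral condensation.}
For a single realization, define the radial width $w$ and the mean level spacing $\Delta$ by
\be
w^2=\frac1N\sum_n\big(|z_n|-e^{-1}\big)^2,\quad
\Delta=\frac1N\sum_n\min_{m\ne n}|z_m-z_n| .
\ee
A uniform DOS on a disc of any radius about the origin has $w\ge1/(3e)$. By the \textit{strong-kick limit} we mean $j,k\to\infty$ with $\log k/\log j\to0$ and $j$ non-exceptional. For an exponent $c>0$, write
\be
\varepsilon=k^{-c}+\frac{\log k}{\log j}.
\ee

\stmt{Theorem 1}{Fix $p\notin\pi\mathbb Z$ and $k_0\in\mathbb R$. There are $c,C>0$, depending only on $p$ and $k_0$, such that for all $k\ge2$ and all non-exceptional $j\ge2$,
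\be\label{eq:main}
w\le C\varepsilon^{1/2},\qquad \Delta\le C\varepsilon^{1/4}N^{-1/2}.
\ee
In the strong-kick limit, the normalized DOS converges weakly to the uniform measure on the circle $|z|=1/e$.}

In particular, for $k=(\log j)^\beta$ with fixed $\beta\ge1/c$,
\be\label{eq:rate}
\Delta^{-1}\gtrsim\sqrt N\Big(\frac{\log N}{\log\log N}\Big)^{1/4}.
\ee
A fixed large $k$ already rules out a uniform disc about the origin as $j\to\infty$ through non-exceptional spins. The effect needs the kick: at $k=0$, a positive fraction of the eigenvalues has $|z|\ge1/2$.

The radius $1/e$ arises as follows. Let $|\nn\rangle$ be the coherent state along a unit vector $\nn$. To leading order, $U$ moves both labels of $|\nn\rangle\langle\nn'|$ by the classical map $T$, and $\DD$ multiplies this operator by $\nn\cdot\nn'$. Along two independent chaotic trajectories, $\nn\cdot\nn'$ is uniform on $[-1,1]$, so its modulus has geometric mean $1/e$. This picture holds for about $\log j/\log k$ periods, and it bounds the \textit{arithmetic} mean of the $|z_n|$ from above by $1/e+o(1)$. Meanwhile Eq.~\eqref{eq:lam} gives $|\det\Phi|$ exactly, and bounds their \textit{geometric} mean from below by $1/e-o(1)$. The two means can agree only if almost all moduli are nearly equal.

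\textit{Dissipative spectral form factor.}
To define the Heisenberg time without assuming a shape for the ramp, we use the area of the correlation hole, with a time cutoff $R$:
\be
\pi\,\tthei(R)^2=\int\Big(1-\frac{K(\tau)}N\Big)_+e^{-|\tau|^2/R^2}d^2\tau .
\ee
Ref.~\cite{lpc} fits the connected DSFF by $N(1-e^{-A|\tau|^2})$. If it has this form, then $\tthei(R)\le A^{-1/2}$, so our lower bounds pass to the fitted time. We count close pairs of levels at resolution $1/R$ by
\be
G(R)=\frac{R^2}{4N^2}\Big\langle\sum_{m\ne n}e^{-R^2|z_m-z_n|^2/4}\Big\rangle .
\ee
For GinUE, $\tthei(R)^2/4N+G(R)\le1$ for all $N$ and $R$. For the QKT this quantity is unbounded.

\stmt{Theorem 2}{Let $(p,k_0)$ have a fixed distribution with $\mathrm{Prob}(p\in\pi\mathbb Z)=0$, such as the Gaussian one of Ref.~\cite{lpc}. In the strong-kick limit, for every fixed $\tau$,
\be\label{eq:bessel}
K(\tau)/N^2\to J_0(|\tau|/e)^2 .
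\ee
Moreover, there is $c>0$, depending only on the distribution, such that for all $k\ge2$, all non-exceptional $j\ge2$ and all $R\ge\sqrt N$,
\be\label{eq:hei}
\frac{\tthei(R)^2}{4N}+G(R)\ge c\,\varepsilon^{-1/2}.
\ee}

Firstly, the limiting dip has envelope $|\tau|^{-1}$, against $|\tau|^{-3}$ in Eq.~\eqref{eq:gin}. No rescaling of the spectrum removes this difference. Secondly, suppose that the levels repel, in the weak sense that $G(R)$ is below half the right side of Eq.~\eqref{eq:hei} for some $R\ge\sqrt N$, however large. Then
\be
\tthei(R)\ge\sqrt{2cN}\,\varepsilon^{-1/4},
\ee
which for $k=(\log j)^\beta$, $\beta\ge1/c$, grows as in Eq.~\eqref{eq:rate}. Hence level repulsion and a Heisenberg time of order $\sqrt N$ cannot both hold in the strong-kick limit.

\textit{Weakly mixing dynamics.}
We let $k$ grow in order to control the regular islands of the top. If the classical dynamics is chaotic on the whole sphere, it can be kept fixed. We say that unitaries $U_j$ have classical limit $T$, an area-preserving diffeomorphism, if for each $t\ge1$ the mean of $\vec J/j$ in the state $U_j^t|\nn\rangle$ tends to $T^t\nn$ uniformly in $\nn$.

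\stmt{Theorem 3}{Let $U_j$ have a weakly mixing classical limit, and let $z_n$ be all $N=d^2$ eigenvalues of $\rho\mapsto\DD(U_j\rho U_j^\dagger)$. As $j\to\infty$ through non-exceptional spins, $w\to0$, $\sqrt N\Delta\to0$, Eq.~\eqref{eq:bessel} holds without averaging, and the left side of Eq.~\eqref{eq:hei} diverges uniformly in $R\ge\sqrt N$.}

Katok's Bernoulli diffeomorphism of the sphere~\cite{katok} provides an example generated by a single smooth time-periodic Hamiltonian.

\textit{Exceptional spins.}
At the spins excluded so far, the Ginibre prediction fails on the plateau itself.

\stmt{Theorem 4}{Let $j$ be exceptional. For any distribution of $(p,k_0,k)$ and every angle $\theta$,
\be
\lim_{R\to\infty}\frac1R\int_0^RK(se^{i\theta})\,ds\ge2N-2\sqrt N .
\ee}

The cause is a cluster of about $\sqrt N$ exact zero modes, which no parity-symmetric change of the Hamiltonian can lift. It is visible in small systems: for $j=14$ we have $N=421$ and a plateau of at least $841$.

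\textit{Discussion.}
We have shown that the Ginibre scaling reported for the QKT does not extend to the strong-kick limit, nor to weakly mixing dynamics with the same dissipator and non-exceptional spin. Our bounds improve only logarithmically with $j$. They say nothing at $j=35$, $k=8$, and so do not conflict with the numerics of Ref.~\cite{lpc}.

Several questions remain open. At fixed $k$, Theorem 1 gives only $\limsup\sqrt N\Delta\le Ck^{-c/4}$, and we do not know whether a chaotic sea that coexists with islands condenses on a circle of its own. We have no matching lower bound on $w$. Lastly, the local statistics inside the shrinking ring may well be Ginibre's after unfolding. Our results show that such an unfolding must involve a scale that depends on $N$ beyond the factor $\sqrt N$.

\onecolumngrid
\newpage
\appendix
\setcounter{secnumdepth}{2}
\renewcommand{\theequation}{S\thesection.\arabic{equation}}

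\begin{center}{\Large Supplementary Material}\end{center}

The proofs are arranged as follows:
\begin{enumerate}[label=\Alph*]
\item Consequences of the spectrum of $\DD$, and proof of Theorem 4
\item Propagation of coherent states
\item Bound on the radial width
\item Finite-time mixing of the classical top
\item Level spacing and sum rule
\item Proofs of Theorems 1--3
\end{enumerate}
Throughout, $j\ge2$ and $\mu$ is the normalized area on the sphere. Operators on the spin space carry the Hilbert--Schmidt norm unless stated otherwise. Since $|\lambda_\ell|\le1$, $\Phi$ is a contraction in this norm, and so $|z_n|\le1$ and $w\le1$. The positive constants $c,C$ may change from line to line. They are absolute in Secs.~A--C and E, and depend on $(p,k_0)$ in Sec.~D.

\section{Consequences of the spectrum of $\DD$, and proof of Theorem 4}

\stmt{Lemma 1}{For non-exceptional $j$ and any unitary $U$, the determinant on the full operator space satisfies $d^{-2}\log|\det\Phi|\ge-1-C(\log j)/j$.}

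\pf Let $b=2j(j+1)=(d^2-1)/2$. Since $b-\ell(\ell+1)$ is a non-zero multiple of $1/2$, we have $|\lambda_\ell|\ge1/(2b)$. Put $F(s)=\log\max\{|1-s/b|,1/(2b)\}$. Then
\be
\log|\det\Phi|=\sum_{\ell=0}^{2j}(2\ell+1)\,F\big(\ell(\ell+1)\big).
\ee
This is a Riemann sum for $\int_0^{d^2}F$ over the intervals $[\ell^2,(\ell+1)^2]$. Its error is at most the mesh times the total variation of $F$, hence at most $Cd\log j$. Finally, $F\ge0$ on $[2b,d^2]$, so $\int_0^{d^2}F\ge\int_0^{2b}\log|1-s/b|\,ds=-2b\ge-d^2$. \done

\noindent\textit{Proof of Theorem 4.} Let $\lambda_\ell=0$. Then $d$ is odd and $N=(d^2+1)/2=\ell(\ell+1)+1$. On the rank-$\ell$ operators, $[J_z,\cdot\,]$ has eigenvalues $q=-\ell,\dots,\ell$, and $\Pi=(-1)^q$. Thus the kernel of $\DD$ in the even sector has dimension $\ell$ for odd $\ell$, and $\ell+1$ for even $\ell$. Conjugation by $U$ is invertible on this sector, so the kernel of $\Phi$ has the same dimension.

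By dominated convergence, the limit in the theorem is the mean number of ordered pairs $(m,n)$ with $\mathrm{Re}[e^{-i\theta}(z_m-z_n)]=0$. This is at least $N+\ell(\ell-1)=2N-(2\ell+1)$, and $(2\ell+1)^2=4N-3$. For $j=14$ we have $\ell=20$ and $21$ zero modes, giving $421+21\cdot20=841$. \done

\noindent\textit{The unkicked top.} For $k=0$, both $\DD$ and conjugation by $U$ conserve $q$. The sector $q$ has dimension $d-|q|$ and contains only ranks $\ell\ge|q|$. If $q^2\ge3j(j+1)$, these ranks have $\lambda_\ell\le-1/2$. All singular values of $\Phi$ in the sector, and hence all moduli of eigenvalues, are then at least $1/2$. Summing over even $q$, these sectors hold a limiting fraction $(2-\sqrt3)^2/4$ of the spectrum.

\section{Propagation of coherent states}

Let $S_a=J_a/j$. For a unit vector $\chi$ of the spin space, define
\be
\sigma(\chi,\nn)^2=\sum_a\|(S_a-n_a)\chi\|^2=2+\frac1j-2\,\nn\cdot\langle\chi|\vec S|\chi\rangle .
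\ee
We always have $\sigma\ge j^{-1/2}$, with equality for $\chi=|\nn\rangle$. Given a unitary $U$ and an area-preserving map $T$, set
\be
\sigma_t=\sup_{\nn}\sigma(U^t|\nn\rangle,T^t\nn),\qquad E_L=3\sum_{t=1}^L\sigma_t .
\ee
Having classical limit $T$ is equivalent to $\sigma_t\to0$ for every $t$.

For the QKT, let $Z$ rotate each $\nn$ about the $z$ axis by the angle $\vartheta=p+k_0n_z$. The classical map $T$ is $Z$ followed by the rotation about the $y$ axis by the angle $kn_y$, where $n_y$ is the coordinate after $Z$ has acted. Both steps preserve $\mu$.

\stmt{Lemma 2}{For the QKT with $k\ge0$, $\sigma_t\le\Lambda^t/\sqrt j$, where $\Lambda=(1+|k_0|)(1+k)$.}

\pf Evolve $\chi$ by $pJ_z+k_0J_z^2/2j$, and $\nn$ by $\dot n_x=-\vartheta n_y$, $\dot n_y=\vartheta n_x$, for a time $s\in[0,1]$. The Heisenberg equations are $\dot S_x=-pS_y-\frac{k_0}2\{S_z,S_y\}$ and $\dot S_y=pS_x+\frac{k_0}2\{S_z,S_x\}$. They give
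\be
\frac{d\sigma^2}{ds}=-k_0\big\langle\{S_z-n_z,\;n_y(S_x-n_x)-n_x(S_y-n_y)\}\big\rangle .
\ee
The norm $\|(S_z-n_z)\chi\|$ is conserved, so it is at most $\sigma(0)$. The other entry of the anticommutator maps $\chi$ to a vector of norm at most $\sigma(s)$. Hence $|\dot\sigma|\le|k_0|\sigma(0)$, and $\sigma(1)\le(1+|k_0|)\sigma(0)$. With the axes permuted cyclically, the same argument shows that the kick multiplies $\sigma$ by at most $1+k$. \done

\stmt{Lemma 3}{For any $U$ and $T$, let $v=|\nn\rangle\langle\nn'|$, $v_t=U^tvU^{-t}$ and $a_t=T^t\nn\cdot T^t\nn'$. Then $\|\Phi^Lv-a_1\cdots a_L\,v_L\|\le E_L$.}

\pf Write $\mathbf m=T^t\nn$ and $\mathbf m'=T^t\nn'$. We have
\be
\sum_aS_av_tS_a-a_tv_t=\sum_a(S_a-m_a)v_tS_a+\sum_am_av_t(S_a-m_a').
\ee
Since $v_t$ has rank one, Cauchy--Schwarz bounds the norm of the right side by $\sigma_t\sqrt{1+1/j}+\sigma_t$. Now $\Phi v_{t-1}=\DD v_t=\frac j{j+1}\sum_aS_av_tS_a$, so $\|\Phi v_{t-1}-a_tv_t\|\le2\sigma_t+1/j\le3\sigma_t$. These errors add up over $t$, because $\Phi$ is a contraction and $|a_t|\le1$. \done

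\section{Bound on the radial width}

Under $\mu\otimes\mu$, each $a_t$ is uniform on $[-1,1]$. Therefore
\be
Y_L(\nn,\nn')=1+\frac1L\sum_{t=1}^L\log|a_t|
\ee
has mean zero, is square integrable, and is at most $1$.

\stmt{Lemma 4}{Let $j$ be non-exceptional and $E_L\le e^{-2L}$. For the full spectrum of $\Phi$, or that of an invariant sector of dimension $N\ge d^2/2$,
\be
w^2\le2\|Y_L\|_2^2+\frac4L+C\frac{\log j}j .
\ee}

\pf All sums run over the full spectrum. Weyl's inequality~\cite{weyl} states that the eigenvalues $\zeta$ of a matrix $B$ obey $\sum|\zeta|^s\le\Tr(B^\dagger B)^{s/2}$ for every $s>0$. As in Ref.~\cite{schenck}, we apply it to a power, $B=\Phi^L$, and we take $s=1/L$. Coherent states resolve the identity, so a superoperator $X$ has trace $d^2\iint\langle v,Xv\rangle\,d\mu\,d\mu$. Using concavity of $x^{1/2L}$, as in the Berezin--Lieb inequality~\cite{lieb}, we get
\be
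\frac1{d^2}\sum|z_n|\le\iint\big\langle v,(B^\dagger B)^{1/2L}v\big\rangle\,d\mu\,d\mu\le\iint\|\Phi^Lv\|^{1/L}d\mu\,d\mu .
\ee
By Lemma 3,
\be
e\|\Phi^Lv\|^{1/L}\le(e^{LY_L}+e^{-L})^{1/L}\le\Big(1+\frac1L\Big)\max\{e^{Y_L},e^{-1}\}\le1+Y_L+Y_L^2+\frac eL .
\ee
Here we used $2^{1/L}\le1+1/L$, and the fact that $1+Y+Y^2\ge\max\{e^Y,3/4\}$ for $Y\le1$. Let $\varphi(x)=x-1-\log x$. Integrating the last display and using Lemma 1 gives
\be
\frac1{d^2}\sum\varphi(e|z_n|)\le\|Y_L\|_2^2+\frac eL+C\frac{\log j}j .
\ee
On $(0,e]$ we have $\varphi(x)\ge(x-1)^2/(2e)$, so each term is at least $\frac e2(|z_n|-e^{-1})^2$. The terms are non-negative, so restricting to a sector costs at most a factor $2$. \done

\section{Finite-time mixing of the classical top}

Fix $p\notin\pi\mathbb Z$ and $k_0$. We use coordinates $(y,\psi)$ with $\nn=(\sqrt{1-y^2}\sin\psi,\;y,\;\sqrt{1-y^2}\cos\psi)$. In these coordinates $d\mu=dy\,d\psi/4\pi$, and the kick is $\psi\mapsto\psi+ky$. We call the circles $y=\mathrm{const}$ \textit{parallels}. Let $P$ be the average over $\psi$, and put
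\be
\MM f=(Pf)\circ T=(Pf)\circ Z .
\ee

\subsection{Transversality and spectral gap}

Let $u=y\circ Z=n_x\sin\vartheta+n_y\cos\vartheta$ and $Q=\partial_\psi u$. Writing $n_x+in_y=re^{i\phi}$, and using $\partial_\psi=n_z\partial_{n_x}-n_x\partial_{n_z}$, we find
\be
Q=n_z\sin\vartheta-\tfrac12k_0r^2\big[\cos\vartheta+\cos(2\phi+\vartheta)\big].
\ee
If $k_0\ne0$, then on a circle $n_z=\mathrm{const}$ the condition $|Q|\le\delta$ confines the last cosine to an interval of length $C\delta/r^2$. It therefore holds on a fraction at most $C\sqrt\delta/r$ of the circle, and $1/r$ is integrable in $n_z$. If $k_0=0$, then $Q=n_z\sin p$. In both cases,
\be\label{eq:sub}
\mu(|Q|\le\delta)\le C\sqrt\delta .
\ee
We have $|\partial_\psi\nn|=\sqrt{1-y^2}$, and the spherical gradient of $y$ at $Z\nn$ has length $\sqrt{1-u^2}$. Hence
\be\label{eq:poles}
|Q|\le C\min\big\{\sqrt{1-y^2},\sqrt{1-u^2}\big\}.
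\ee

\stmt{Lemma 5}{There is $\gamma\in(0,1)$ such that $\|\MM^if\|_2\le\gamma^{i-1}\|f\|_2$ for all $i\ge1$ and all $f$ of mean zero.}

\pf Since $\MM=\MM P$, it suffices to show that $P\MM$ has norm less than $1$ on functions of mean zero. Suppose not. As $P$ is an orthogonal projection, there are then functions $F_i=f_i(u)$ of mean zero and norm one, and functions $g_i(y)$, with $\|f_i(u)-g_i(y)\|_2\to0$.

Near a point with $Q\ne0$, the pair $(y,u)$ is a coordinate system. So $\int_{I\times I'}|f_i(u)-g_i(y)|^2dy\,du\to0$ for a rectangle around that point, and the distance of $g_i$ from the constants in $L^2(I)$ tends to zero. Every parallel with $|y|<1$ contains such a point. Indeed, at its two points with $n_z=0$, the function $u$ takes the distinct values $y\cos p\pm\sqrt{1-y^2}\sin p$. Chaining overlapping intervals, we find constants $b_i$ with $g_i-b_i\to0$ in $L^2_{\rm loc}(-1,1)$. Thus $F_i-b_i\to0$ locally in $L^2$ away from the two points $\pm(0,1,0)$.

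The map $Z^{-1}$ has the same form as $Z$, with parameters $(-p,-k_0)$. Exchanging the roles of $f_i$ and $g_i$ therefore gives constants $b_i'$ with $F_i-b_i'\to0$ locally in $L^2$ away from $\pm(\sin p,\cos p,0)$. Since $\sin p\ne0$, the two punctured spheres cover the sphere. On their overlap we see that $b_i-b_i'\to0$. So $\|F_i-b_i\|_2\to0$, which contradicts $\|F_i-b_i\|_2\ge\|F_i\|_2=1$. \done

\subsection{Equidistribution along parallels}

For real Lipschitz functions on the sphere, with the Euclidean distance, put $\|f\|_*=\sup|f|+k^{-1/3}\mathrm{Lip}f$.

\stmt{Lemma 6}{For all sufficiently large $k$ and all $t\ge1$,
\be
\Big|\int g\cdot(f-Pf)\circ T^t\,d\mu\Big|\le Ctk^{-1/6}\|f\|_*\|g\|_* .
\ee}

\pf Let $\delta=k^{-1/3}$. A \textit{strand} is a curve $y=\eta(\psi)\in(-1,1)$, with $\psi$ in an open interval of length $2\pi$ and $|\eta'|,|\eta''|\le2/k$. It carries the uniform probability measure in $\psi$. A \textit{mixture} is an integral of such measures with non-negative weights.

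\textit{Step 1: the image of a strand.} Let $\nn(\psi)$ be a strand, and consider the part where $|Q|\ge\delta$. By Eq.~\eqref{eq:poles}, both $\nn$ and $Z\nn$ are at distance at least $c\delta$ from the $y$ axis there. The first two derivatives of $\sqrt{1-\eta^2}$ are then $O(\delta^2)$. So the velocity of the curve is $\partial_\psi\nn+O(\delta^2)$, and its acceleration is $O(1)$. Let $A(\psi)$ and $B(\psi)$ be the $y$ and $\psi$ coordinates of $Z\nn(\psi)$. Then $A'=Q+O(\delta^2)$, and
\be
\delta/2\le|A'|\le C,\qquad|A''|\le C,\qquad|B'|\le C\delta^{-1},\qquad|B''|\le C\delta^{-2}.
\ee
The point $T\nn(\psi)$ has coordinates $(A,\Psi)$, with $\Psi=B+kA$. For large $k$,
\be
|\Psi'|\ge k|A'|/2\ge\delta^{-2}/4,\qquad|\Psi''|\le C\delta^{-3}.
\ee
It follows that
\be\label{eq:dist}
\Big|\frac{dA}{d\Psi}\Big|\le\frac2k,\qquad
\Big|\frac{d^2A}{d\Psi^2}\Big|=\frac{|A''B'-A'B''|}{|\Psi'|^3}\le C\delta^4\le\frac2k,\qquad
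\Big|\frac{d\log|\Psi'|}{d\Psi}\Big|=\frac{|\Psi''|}{|\Psi'|^2}\le C\delta .
\ee

\textit{Step 2: cutting.} Cut each component of $\{|Q|>\delta\}$ on the strand, from left to right, into pieces on which $\Psi$ changes by exactly $2\pi$. This leaves at most one remainder in each component. Pieces and remainders have $\psi$-length at most $8\pi\delta^2$. By Eq.~\eqref{eq:dist}, $T$ maps each piece onto a strand, and the transported density is constant up to a factor $1+O(\delta)$. We replace this density by its infimum, losing a fraction $O(\delta)$ of the mass.

At most one remainder touches the right end of the strand, and it carries a fraction $O(\delta^2)$ of the mass. Every other remainder ends at a point where $|Q|=\delta$, and so lies in $\{|Q|\le2\delta\}$.

Consequently, if $\nu\le\mu$ is a mixture, there is a mixture $\nu'\le T_*\nu$ whose mass is smaller by at most $\mu(|Q|\le2\delta)+C\delta$. By Eq.~\eqref{eq:sub}, this loss is at most $Ck^{-1/6}$. Since $\nu'\le T_*\mu=\mu$, the step can be repeated.

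\textit{Step 3: conclusion.} By linearity we may assume $g\ge0$ and $\|f\|_*,\|g\|_*\le1$. The measure $\mu$ is a mixture of parallels. On each piece of the first cutting, $g$ varies by at most $C\delta^2\,\mathrm{Lip}\,g\le C\delta$, and we replace it by its infimum. After $t$ steps, $T^t_*(g\mu)$ is a mixture of mass at most $1$, plus a positive measure of mass at most $Ctk^{-1/6}$.

Every strand is within distance $Ck^{-1/2}$ of a parallel, when points with equal $\psi$ are compared. The function $f-Pf$ is bounded by $2$, has mean zero on each parallel, and has Lipschitz constant at most $2k^{1/3}$. Its mean on a strand is therefore $O(k^{-1/6})$, which proves the lemma. \done

\subsection{Fluctuations of the damping}

\stmt{Lemma 7}{For all sufficiently large $k$ and all $1\le L\le k^{1/12}$, we have $\|Y_L\|_2^2\le C(L^{-1}+k^{-c})$.}

\pf Let $\xi=k^{-1/6}$ and $h(s)=1-\xi+\log\max\{|s|,\xi\}$. For $s$ uniform on $[-1,1]$, $h$ has mean zero and variance at most $1$. It differs from $1+\log|s|$ by at most $2\xi$ in mean square. Moreover $\sup|h|\le C\log k$ and $\mathrm{Lip}\,h\le k^{1/6}$.

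Fix $t\ge1$ and $\nn'$, and put $g(\nn)=h(\nn\cdot\nn')$ and $f(\nn)=h(\nn\cdot T^t\nn')$. Both have mean zero. The operator $\MM$ does not increase the supremum norm, and it multiplies Lipschitz constants by at most $2+|k_0|$. Hence $\|\MM^if\|_*\le C\log k$ for
\be
0\le i\le i_0=\Big\lfloor\frac{\log k}{6\log(2+|k_0|)}\Big\rfloor .
\ee
For $s\ge1$, Lemma 6 allows us to replace $F\circ T^s$ by $(\MM F)\circ T^{s-1}$ in an integral against $g$. We do so $i=\min\{t,i_0\}$ times, and then use Cauchy--Schwarz and Lemma 5:
\be
\Big|\int g\cdot f\circ T^t\,d\mu\Big|\le\gamma^{\,i-1}+Ctk^{-1/6}\log^3k .
\ee
After integration over $\nn'$, this bounds the covariance at lag $t$ of the stationary sequence $h(a_1),h(a_2),\dots$. Summing over lags and restoring the logarithm gives
\be
\|Y_L\|_2^2\le C\big(\xi+L^{-1}+\gamma^{i_0}+Lk^{-1/6}\log^3k\big).
\ee
For $L\le k^{1/12}$, every term except $L^{-1}$ is at most $Ck^{-c}$. \done

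\section{Level spacing and sum rule}

\stmt{Lemma 8}{Suppose that $N\ge13$ points of the closed unit disc have $w\le W$, where $N^{-1/3}\le W\le1$. Then
\be
\Delta\le C\sqrt{W/N},\qquad\sum_{m\ne n}e^{-|z_m-z_n|^2/4W^2}\ge cN^2W .
\ee}

\pf Let $s_n=\min_{m\ne n}|z_m-z_n|$. The open discs of radius $s_n/2$ about the $z_n$ are disjoint and lie in $|z|\le2$, so $\sum s_n^2\le16$. The terms with $s_n>W$ thus contribute at most $16/W\le16\sqrt{NW}$ to $\sum s_n$.

For the other terms we use the weight $\omega(z)=[1+(|z|-e^{-1})^2/W^2]^{-1}$. If $s_n\le W$, then $\omega\ge\omega(z_n)/2$ on the disc about $z_n$. Since $\int_{|z|\le2}\omega\,d^2z\le CW$, we get $\sum_{s_n\le W}s_n^2\,\omega(z_n)\le CW$. Also $\sum_n1/\omega(z_n)\le2N$. Cauchy--Schwarz gives $\sum_{s_n\le W}s_n\le C\sqrt{NW}$, which proves the first bound.

By Chebyshev's inequality, at least $3N/4$ points lie within $2W$ of the circle $|z|=1/e$. Divide this region into $\lceil1/W\rceil\le2/W$ equal angular sectors, each of diameter at most $7W$. By Cauchy--Schwarz, the number of ordered pairs $m\ne n$ that share a sector is at least $9N^2W/32-N$. This is at least $N^2W/11$, because $NW\ge13^{2/3}$. Each such pair contributes at least $e^{-49/4}$. \done

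Next, a Gaussian integral gives $\int(K-N)e^{-|\tau|^2/R^2}d^2\tau=4\pi N^2G(R)$ for any ensemble. Separating the positive and negative parts of $K-N$, we obtain the sum rule
\be
\Sigma(R):=\frac{\tthei(R)^2}{4N}+G(R)=\frac1{4\pi N^2}\int(K-N)_+\,e^{-|\tau|^2/R^2}d^2\tau .
\ee
In particular, $\Sigma$ is non-decreasing in $R$. For $N^{-1/3}\le W\le1$ and $R\ge\sqrt N$, Lemma 8 therefore yields
\be\label{eq:sigma}
\Sigma(R)\ge\Sigma(1/W)\ge G(1/W)\ge\frac cW\,\mathrm{Prob}(w\le W).
\ee

For comparison, let $\mathcal K$ be the projection kernel of GinUE, $\varrho\le N/\pi$ its mean DOS, and $e_\tau$ multiplication by $e^{i\,\mathrm{Re}(\tau^*z)}$. Then $K-N=|\hat\varrho(\tau)|^2-\|\mathcal Ke_\tau\mathcal K\|_{\rm HS}^2\le|\hat\varrho(\tau)|^2$. By Plancherel's theorem, $\Sigma(R)\le\pi N^{-2}\int\varrho^2\le1$, as stated in the main text.

\section{Proofs of Theorems 1--3}

\subsection{Angular distribution}

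Let $O$ be the rotation of the sphere by $\pi$ about the $z$ axis.

\stmt{Lemma 9}{Along a sequence with $j\to\infty$, where $T$ may depend on $j$, suppose that $w\to0$, and that for each $t\ge1$ we have $\sigma_t\to0$ and
\be\label{eq:ret}
\lim_{r\to0}\limsup_{j\to\infty}\mu\big(|T^t\nn-O^b\nn|\le r\big)=0 .
\ee
Here $b=0$ for the full spectrum, and $b=0,1$ for the even sector. Then the normalized DOS tends to the uniform measure on $|z|=1/e$.}

\pf The identity $(n_a-n_a')\langle\chi|\chi'\rangle=\langle\chi|(S_a-n_a')\chi'\rangle-\langle(S_a-n_a)\chi|\chi'\rangle$ implies
\be
|\nn-\nn'|\,|\langle\chi|\chi'\rangle|\le\sigma(\chi,\nn)+\sigma(\chi',\nn').
\ee
Together with Eq.~\eqref{eq:ret}, this gives $\int|\langle O^b\nn|U^t|\nn\rangle|\,d\mu\to0$. Up to a phase, $\Pi v=|O\nn\rangle\langle O\nn'|$. So by Lemma 3,
\be
d^{-2}|\Tr\Pi^b\Phi^t|\le E_t+\Big(\int|\langle O^b\nn|U^t|\nn\rangle|\,d\mu\Big)^2\to0 .
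\ee
The projector on the even sector is $(1+\Pi)/2$, so in both cases $N^{-1}\sum z_n^t\to0$ for all $t\ge1$. Any limit point of the DOS is supported on the circle, because $w\to0$, and all its non-trivial Fourier coefficients vanish. \done

\subsection{Proof of Theorem 1}

Take
\be
L=\Big\lfloor\min\Big\{k^{1/12},\ \frac{\log j}{2\log(45\Lambda)}\Big\}\Big\rfloor .
\ee
If $L=0$, or if $k$ is too small for Lemma 7, then $\varepsilon$ is bounded below by a positive constant, and the bound on $w$ follows from $w\le1$. Otherwise, Lemma 2 gives $E_L\le6\Lambda^L/\sqrt j\le6\cdot45^{-L}\le e^{-2L}$. Lemmas 4 and 7 then give
\be
w^2\le C\Big(\frac1L+k^{-c}+\frac{\log j}j\Big)\le C\Big(k^{-c}+\frac{\log k}{\log j}\Big),
\ee
where we take $c\le1/12$ and $C\ge1$. Since $\varepsilon\ge\log2/\log j\ge N^{-2/3}$, Lemma 8 applies with $W=\min\{1,\sqrt{C\varepsilon}\}$. This proves the bound on $\Delta$.

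In the strong-kick limit we have $w\to0$, and $\sigma_t\to0$ by Lemma 2. It remains to check Eq.~\eqref{eq:ret}. For a positive integer $\alpha$, let $F(\nn,\nn')=[(1+O^b\nn\cdot\nn')/2]^\alpha$. This is a finite sum of products of polynomials in $\nn$ and $\nn'$, and $F\ge3/4$ when $|O^b\nn-\nn'|\le\alpha^{-1/2}$. Let $P$ act on the second variable. Lemma 6 and the invariance of $\mu$ give
\be
\limsup_{k\to\infty}\int F(\nn,T^t\nn)\,d\mu(\nn)\le\int\sup_{\nn}(PF)(\nn,\nn')\,d\mu(\nn').
\ee
As $\alpha\to\infty$, the integrand on the right tends to zero unless $\nn'=\pm(0,1,0)$. Dominated convergence proves Eq.~\eqref{eq:ret}, and Lemma 9 completes the proof. \done

\subsection{Proof of Theorem 2}

By Theorem 1, $N^{-1}\sum_ne^{i\,\mathrm{Re}(\tau^*z_n)}\to J_0(|\tau|/e)$ for almost every $(p,k_0)$. Equation~\eqref{eq:bessel} follows by dominated convergence.

For $i=1,2,\dots$, let $\Omega_i$ be the set of $(p,k_0)$ such that $w^2\le i\,(k^{-1/i}+\log k/\log j)$ for all $k\ge2$ and all non-exceptional $j\ge2$. These sets are closed and increasing. By Theorem 1 their union has probability one, so some $\Omega_i$ has probability at least $1/2$. Equation~\eqref{eq:hei} now follows from Eq.~\eqref{eq:sigma} with $W^2=\min\{1,\,i\,(k^{-1/i}+\log k/\log j)\}$. \done

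\subsection{Proof of Theorem 3}

Weak mixing means that $T\times T$ is ergodic. By the mean ergodic theorem, $\|Y_L\|_2\to0$ as $L\to\infty$. For fixed $L$, we have $E_L\to0$ as $j\to\infty$. Letting first $j\to\infty$ and then $L\to\infty$ in Lemma 4 gives $w\to0$.

Lemma 8 and Eq.~\eqref{eq:sigma}, with $W=\max\{w,N^{-1/3}\}$, give $\sqrt N\Delta\to0$ and $\Sigma(\sqrt N)\to\infty$. Every power $T^t$ is ergodic, so its fixed points form a null set. This is Eq.~\eqref{eq:ret} for $b=0$, and Lemma 9 gives Eq.~\eqref{eq:bessel}. \done

The example in the main text rests on two published results. First, the sphere has a smooth area-preserving Bernoulli diffeomorphism~\cite{katok}. Its square $T$ is weakly mixing and preserves orientation. Like every area- and orientation-preserving diffeomorphism of the sphere, $T$ is the period map of a smooth time-periodic Hamiltonian.

Second, let $\mathrm{Op}(f)=d\int f(\nn)|\nn\rangle\langle\nn|\,d\mu$ be the Berezin--Toeplitz quantization, and let $U_j$ be the Floquet operator of the quantized Hamiltonian. For smooth $f$, the difference $U_j^\dagger\mathrm{Op}(f)U_j-\mathrm{Op}(f\circ T)$ tends to zero in operator norm, and $\langle\nn|\mathrm{Op}(f)|\nn\rangle\to f(\nn)$ uniformly~\cite{bms,cp}. Since $\mathrm{Op}(n_a)=J_a/(j+1)$, the $U_j$ have classical limit $T$.

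\end{document}
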